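\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Mean field bipartite spin models: a short solution of the
ferromagnet and a replica symmetric bound for the spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of Barra, Galluzzi, Guerra,
Pizzoferrato and Tantari for the pressure of the fully interacting bipartite
Ising ferromagnet at zero field, for all nonnegative couplings. The largest
term of the partition function is bounded by the trial pressure, and a
comparison with the neighbouring terms yields the self-consistent equations.
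No entropy estimate, interpolation or convexity of the interaction is used.

For the zero field spin glass counterpart, we recover their replica
symmetric bound by Guerra's sum rule. A separate elementary argument shows
that, as the size tends to infinity, the bound holds without their convexity
condition at every solution of the self-consistent equations.
\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}

Spin systems made of two large interacting groups appeared in the theory of
metamagnets \cite{KC}, and later became models of interacting populations
\cite{GC,BGG}. Barra, Galluzzi, Guerra, Pizzoferrato and Tantari
\cite{source} studied the case where the spins interact both inside each
party and across the two. Their Theorem 1, which is our main subject,
expresses the pressure of the ferromagnet through two self-consistent
magnetizations. Their Theorem 3 is its replica symmetric analogue for the
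spin glass. (Their Theorem 2 is a tool, which we do not need.)

The difficulty in the ferromagnet is that the energy is a quadratic form
which need not have a sign. In \cite{source} the model is treated by
interpolation and by a mechanical analogy, and fluctuations are discarded by
an appeal to self-averaging. Other treatments of indefinite interactions are
in \cite{GT}, \cite[Section 4.1]{CMO} and \cite[Appendix B]{CCM}. The
simplest complete proof known to us is the classical entropy count, written
out for this model in \cite[Section 4.2]{CMO}. There one estimates the
binomial coefficients from both sides by the entropy, passes from a discrete
to a continuous variational problem, excludes maximizers on the boundary,
and differentiates. A Legendre transform then turns the entropy into the
$\ln\cosh$ of the stated formula.

Our proof dispenses with the entropy and its variational problem. It uses
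one algebraic identity, the inequality $e^y\ge 1+y$, the ratio of two
consecutive binomial coefficients, and a convergent subsequence. Each
ingredient has a precedent. The lower bound is the usual trial state
inequality, as in \cite[Section 5.2]{GC} and \cite[Lemma 4.2]{CMO}. The
bound at fixed magnetization is Guerra's \cite{Gaspects}; it was applied to
two parties by Gallo and Contucci \cite[Section 5.1]{GC}, whose work is the
closest to ours. Locating a largest term by ratios is a textbook device
\cite[Section 3.1]{Baxter}. What we add is the observation that Guerra's
bound is needed at the largest term only. There it is asymptotically sharp,
although its supremum over all magnetizations can be too large.

The paper has two parts, like \cite{source}. Section 2 contains the new
proof for the ferromagnet. Section 3 treats the spin glass. Under the
convexity condition of \cite{source} we have found nothing simpler than
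Guerra's sum rule \cite{Gsum,BCMT}, and we only give a compact version of
it. We then remove that condition in the limit of large size. This last
bound can also be deduced from the recent solution of the non-convex model
by Chen, Issa and Mourrat \cite{CIM} (see also \cite{CCM}), so our
contribution there is an elementary proof.

%--------------------------------------------------------------------
\section{Ferromagnetic case}

\subsection{The Model}

Take $N=N_\sigma+N_\tau$ spins $\sigma_i,\tau_j\in\{-1,1\}$, couplings
$\beta_\sigma,\beta_\tau,\beta_{\sigma\tau}\ge0$, and the Hamiltonian
\begin{equation}\label{Hfer}
H_N=-\frac{\beta_{\sigma\tau}}{N}\sum_{i=1}^{N_\sigma}\sum_{j=1}^{N_\tau}\sigma_i\tau_j
-\frac{\beta_\sigma}{2N}\sum_{i,j=1}^{N_\sigma}\sigma_i\sigma_j
-\frac{\beta_\tau}{2N}\sum_{i,j=1}^{N_\tau}\tau_i\tau_j .
\end{equation}
The inverse temperature is absorbed in the couplings. The index
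$s\in\{\sigma,\tau\}$ labels the parties. As in \cite{source}, the fractions
$\alpha_s=N_s/N$ are fixed, with $\alpha_\sigma=\alpha\in(0,1)$ and
$\alpha_\tau=1-\alpha$. We use the following quantities:
\[
\begin{array}{ll}
\text{Magnetizations} &
 m=(m_\sigma,m_\tau)=\bigl(N_\sigma^{-1}\sum_i\sigma_i,\;N_\tau^{-1}\sum_j\tau_j\bigr),\\[6pt]
\text{Pressure} &
 A_N=N^{-1}\ln Z_N,\qquad Z_N=\sum_{\sigma,\tau}e^{-H_N},\\[6pt]
\text{Effective fields} &
 h_\sigma(x)=\beta_\sigma\alpha_\sigma x_\sigma+\beta_{\sigma\tau}\alpha_\tau x_\tau,\\[3pt]
 & h_\tau(x)=\beta_{\sigma\tau}\alpha_\sigma x_\sigma+\beta_\tau\alpha_\tau x_\tau,\\[6pt]
\text{Energy form} &
 Q(x)=\beta_{\sigma\tau}\alpha_\sigma\alpha_\tau x_\sigma x_\tau
 +\frac12\beta_\sigma\alpha_\sigma^2x_\sigma^2+\frac12\beta_\tau\alpha_\tau^2x_\tau^2,\\[6pt]
\text{Trial pressure} &
 P(x)=\ln2+\sum_s\alpha_s\ln\cosh h_s(x)-Q(x).
\end{array}
\]
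In particular $-H_N=NQ(m)$.

\begin{theorem}\label{thFer}
For $\alpha\in(0,1)$ and $\beta_\sigma,\beta_\tau,\beta_{\sigma\tau}\ge0$,
the pressure of the model \eqref{Hfer} converges, and
\begin{equation}\label{press}
\lim_{N\to\infty}A_N=P(\bar m)
=\ln2+\alpha\ln\cosh h_\sigma(\bar m)+(1-\alpha)\ln\cosh h_\tau(\bar m)-Q(\bar m),
\end{equation}
where $\bar m$ solves the self-consistent equations
\begin{equation}\label{sc}
\bar m_\sigma=\tanh h_\sigma(\bar m),\qquad \bar m_\tau=\tanh h_\tau(\bar m),
\end{equation}
and has the largest value of $P$ among their solutions.
\end{theorem}

This is Theorem 1 of \cite{source}, with the choice among several solutions
made precise.

\subsection{The approach: Largest term}

The idea is to compare the model with independent spins in the fields
$h_s(x)$. For the lower bound $x$ is a solution of \eqref{sc}. For the upper
bound it is the most probable value of $m$.

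\begin{proof}[Proof of Theorem \ref{thFer}]
Let
$p_x(\sigma,\tau)=\prod_s e^{N_sh_s(x)m_s}/(2\cosh h_s(x))^{N_s}$
be the law of independent spins with means $\tanh h_s(x)$. Since
$Q(m-x)=Q(m)-\sum_s\alpha_sh_s(x)m_s+Q(x)$, we have for every $x$
\begin{equation}\label{key}
e^{-H_N(\sigma,\tau)}=e^{NP(x)}\,e^{NQ(m-x)}\,p_x(\sigma,\tau).
\end{equation}

\emph{Lower bound.} Let $x$ solve \eqref{sc}. Under $p_x$ the two components
of $m-x$ are independent and centered, so $Q(m-x)$ has nonnegative mean.
Summing \eqref{key} and using $e^y\ge1+y$ gives $A_N\ge P(x)$.

\emph{Upper bound.} Split $Z_N$ according to the value of $m$ into at most
$(N+1)^2$ terms, and let the largest be the one with $m=x^N$. In that term
$Q(m-x^N)=0$, so \eqref{key} gives
\begin{equation}\label{upper}
Z_N\le (N+1)^2\,e^{NP(x^N)} .
\end{equation}
In the same term, party $s$ has $k=N_s(1+x^N_s)/2$ positive spins. Raising
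$k$ by one multiplies the number of configurations by $(N_s-k)/(k+1)$, and
their weight by $e^{2h_s(x^N)+2\beta_s/N}$. This cannot increase the term,
and neither can the symmetric move of lowering $k$. Hence
\begin{equation}\label{ratio}
(1\mp x^N_s)\,e^{\pm2h_s(x^N)}\le 1\pm x^N_s+2/N_s ,
\end{equation}
where the left side is zero if the move is impossible.

Take a subsequence along which $A_N$ tends to its upper limit and $x^N$
tends to some $\bar m\in[-1,1]^2$. The two inequalities \eqref{ratio} give
$(1-\bar m_s)e^{2h_s(\bar m)}=1+\bar m_s$, which is \eqref{sc}. By the lower
bound and \eqref{upper}, every solution $x$ satisfies
\[
P(x)\le\liminf_N A_N\le\limsup_N A_N\le P(\bar m).
\]
Thus $\bar m$ maximizes $P$ among the solutions, and the choice $x=\bar m$
gives \eqref{press}.
\end{proof}

The following remarks are complements and are not used in the proof.

\begin{remark}\upshape
One can always take for $\bar m$ the largest solution of \eqref{sc}. The map
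$x\mapsto(\tanh h_s(x))_s$ is odd and order preserving. Its iterates from
$(1,1)$ therefore decrease to a solution $m^*$, and $|x_s|\le m^*_s$ for
every solution $x$. Since $2Q(x)=\sum_s\alpha_sh_s(x)x_s$, at a solution we
have $P(x)=\sum_s\alpha_s\,g(\operatorname{artanh}x_s)$, where
$g(h)=\ln(2\cosh h)-\frac h2\tanh h$. The function $g$ is even, and
$g'(h)=(\sinh2h-2h)/(4\cosh^2h)\ge0$ for $h\ge0$. So $P(x)\le P(m^*)$.
\end{remark}

\begin{remark}\upshape
The upper bound of \cite[Section 5.1]{GC} has the supremum of $P$ on
$[-1,1]^2$ in place of $P(x^N)$. By \eqref{key} this is sharp when $Q\ge0$,
but it is not sharp in general. For $\alpha=\frac12$,
$\beta_{\sigma\tau}=1$ and $\beta_\sigma=\beta_\tau=0$, the only solution of
\eqref{sc} is $0$ and the limit is $\ln2$, whereas
$P(1,0)=\ln2+\frac12\ln\cosh\frac12$. The inequalities \eqref{ratio} are all
that the indefinite case requires in addition.
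\end{remark}

\begin{remark}\upshape
If we only assume $N_\sigma/N\to\alpha\in(0,1)$, then \eqref{key} holds up
to a factor $e^{o(N)}$, uniformly in the spins and in $x\in[-1,1]^2$, and
\eqref{ratio} holds up to $o(1)$. The same proof gives the same limit.
\end{remark}

%--------------------------------------------------------------------
\section{Disordered case: Replica Symmetric Approximation}

\subsection{The Model}

With the same parties and independent standard Gaussian couplings $J$, let
\begin{equation}\label{Hsk}
H_N=-\frac{\beta_{\sigma\tau}}{\sqrt N}\sum_{i,j}J^{\sigma\tau}_{ij}\sigma_i\tau_j
-\frac{\beta_\sigma}{\sqrt{2N_\sigma}}\sum_{i,j}J^\sigma_{ij}\sigma_i\sigma_j
-\frac{\beta_\tau}{\sqrt{2N_\tau}}\sum_{i,j}J^\tau_{ij}\tau_i\tau_j .
\end{equation}
We write $\rho^a=(\sigma^a,\tau^a)$ for the replicas, $\mu$ for the standard
Gaussian measure, and $\one=(1,1)$. The relevant quantities are now:
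\[
\begin{array}{ll}
\text{Overlaps} &
 q^{ab}=\bigl(N_\sigma^{-1}\sum_i\sigma^a_i\sigma^b_i,\;
 N_\tau^{-1}\sum_j\tau^a_j\tau^b_j\bigr),\quad q=q^{12},\\[6pt]
\text{Quenched pressure} &
 A_N=N^{-1}\E\ln\sum_{\sigma,\tau}e^{-H_N},\\[6pt]
\text{Field variances} &
 C_\sigma(x)=\beta_\sigma^2x_\sigma+\beta_{\sigma\tau}^2\alpha_\tau x_\tau,\\[3pt]
 & C_\tau(x)=\beta_{\sigma\tau}^2\alpha_\sigma x_\sigma+\beta_\tau^2x_\tau,\\[6pt]
\text{Covariance form} &
 \xi(x)=\beta_{\sigma\tau}^2\alpha_\sigma\alpha_\tau x_\sigma x_\tau
 +\frac12\beta_\sigma^2\alpha_\sigma x_\sigma^2+\frac12\beta_\tau^2\alpha_\tau x_\tau^2 .
\end{array}
\]
Then $\E H_N(\rho^a)H_N(\rho^b)=N\xi(q^{ab})$, and
\begin{equation}\label{expand}
\xi(x-\bar q)=\xi(x)-\xi(\bar q)-\sum_s\alpha_sC_s(\bar q)(x_s-\bar q_s).
\end{equation}
For $\bar q\in[0,1]^2$, the replica symmetric expression of \cite{source} is
\[
A^{RS}(\bar q)=\ln2+\sum_s\alpha_s\int d\mu(z)\ln\cosh\bigl(z\sqrt{C_s(\bar q)}\bigr)
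+\tfrac12\xi(\one-\bar q),
\]
and its self-consistent equations are
\begin{equation}\label{scq}
\bar q_s=\theta(C_s(\bar q)),\quad s\in\{\sigma,\tau\},
\qquad\text{where }\ \theta(y)=\int d\mu(z)\tanh^2(z\sqrt y).
\end{equation}

\begin{theorem}\label{thSK}
Let $\alpha\in(0,1)$ and $\beta_\sigma,\beta_\tau,\beta_{\sigma\tau}\ge0$.
For every $N$ and $\bar q\in[0,1]^2$, the model \eqref{Hsk} satisfies
\begin{equation}\label{sumrule}
A_N=A^{RS}(\bar q)-\frac12\int_0^1\av{\xi(q-\bar q)}_t\,dt ,
\end{equation}
where $\av{\cdot}_t$ is the interpolating state defined below. Equations
\eqref{scq} say that $\bar q=\av{q}_0$, and they make $A^{RS}$ stationary.
If
\begin{equation}\label{conv}
\beta_\sigma\beta_\tau\ge\beta_{\sigma\tau}^2\sqrt{\alpha(1-\alpha)},
\end{equation}
then $A_N\le A^{RS}(\bar q)$.
\end{theorem}

The replica symmetric approximation consists, by definition, in dropping the
fluctuation term of \eqref{sumrule}. So this is Theorem 3 of \cite{source}.
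That paper leaves the sign of the error undetermined when \eqref{conv}
fails. Asymptotically the sign is the same.

\begin{theorem}\label{thAll}
Let $\alpha\in(0,1)$ and $\beta_\sigma,\beta_\tau,\beta_{\sigma\tau}\ge0$.
For every solution $\bar q$ of \eqref{scq}, the model \eqref{Hsk} satisfies
$\limsup_N A_N\le A^{RS}(\bar q)$.
\end{theorem}

\subsection{First approach: Sum rule}

The argument of this subsection is Guerra's \cite{Gsum}, as used in
\cite{source,BCMT}. Let $Y_\sigma=\sum_i\eta^\sigma_i\sigma_i$ and
$Y_\tau=\sum_j\eta^\tau_j\tau_j$, with new independent standard Gaussians
$\eta$. For $t\in[0,1]$ and $y\in[0,\infty)^2$, set
\[
X=-\sqrt t\,H_N+\sum_s\sqrt{y_s}\,Y_s,\qquad Z(t,y)=\sum_\rho e^{X(\rho)} .
\]
Let $\omega$ be the Boltzmann state with weights $e^X/Z$. Let $\av{\cdot}$
be the average over independent replicas drawn from $\omega$, followed by
$\E$.

Suppose that $U(\rho)$ is linear in the Gaussians and that $f$ is a
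nonrandom function of $n$ replicas. Gaussian integration by parts,
$\E\,gF(g)=\E F'(g)$, gives
\begin{equation}\label{ibp}
\av{f\,U(\rho^1)}=\Bigl\langle f\Bigl(\sum_{l=1}^n\gamma^{1l}-n\gamma^{1,n+1}\Bigr)\Bigr\rangle,
\qquad \gamma^{ab}=\E\,U(\rho^a)X(\rho^b).
\end{equation}
For $U=-H_N$ we have $\gamma^{ab}=N\sqrt t\,\xi(q^{ab})$, and for $U=Y_s$ we
have $\gamma^{ab}=N_s\sqrt{y_s}\,q_s^{ab}$.

\begin{proof}[Proof of Theorem \ref{thSK}]
Write $C=(C_\sigma(\bar q),C_\tau(\bar q))$ and define the action
\[
S(t,y)=\frac2N\E\ln Z(t,y)+(1-t)\bigl(\xi(\one)-\xi(\bar q)\bigr)
-\sum_s\alpha_s(1-\bar q_s)y_s .
\]
Then $S(1,0)=2A_N$. At $t=0$ the spins decouple, and \eqref{expand} gives
$S(0,C)=2A^{RS}(\bar q)$. By \eqref{ibp} with $f=1$ and $n=1$,
\begin{equation}\label{der}
\partial_tS=\xi(\bar q)-\av{\xi(q)},\qquad
\partial_{y_s}S=\alpha_s\bigl(\bar q_s-\av{q_s}\bigr).
\end{equation}
By continuity these formulas extend to the boundary as one-sided
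derivatives.

Let $\av{\cdot}_t$ be the state at $(t,(1-t)C)$. By \eqref{der} and
\eqref{expand}, $\frac{d}{dt}S(t,(1-t)C)=-\av{\xi(q-\bar q)}_t$, which
integrates to \eqref{sumrule}. Condition \eqref{conv} says that the form
$\xi$ is nonnegative, so the bound follows. Finally,
$\av{q_s}_0=\theta(C_s)$, and differentiation gives
$\partial_rA^{RS}=\frac12\sum_s(\partial_r\partial_s\xi)\,(\bar q_s-\theta(C_s))$,
which vanishes under \eqref{scq}.
\end{proof}

\subsection{Second approach: The Hamilton-Jacobi framework}

Without \eqref{conv}, we examine a maximum point of the action instead of
integrating along a line. This strategy is Mourrat's \cite{Mourrat}, as is
the derivation of the Ghirlanda-Guerra identities \cite{GG} at such a point.
His argument uses hierarchical fields and Panchenko's synchronization of the
overlaps \cite{Panchenko}. Here it suffices to know that the two overlaps
are not negatively correlated. This follows from two of the identities and
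from the positivity of the spin glass susceptibility between the parties.

We also use the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM}:
$\Var F(g)\le\E|\nabla F(g)|^2$ for a $C^1$ function $F$ of a standard
Gaussian vector $g$.

\begin{proof}[Proof of Theorem \ref{thAll}]
Fix $\varepsilon\in(0,1)$ and let
\[
G(t,y)=S(t,y)-\varepsilon t+2\varepsilon\alpha_\sigma\sqrt{y_\sigma}.
\]
From $|Y_s|\le\sum_i|\eta_i^s|$ and Jensen's inequality,
$N^{-1}\E\ln Z\le\ln2+\frac12\xi(\one)+\sum_s\alpha_s\sqrt{y_s}$. Moreover
$\bar q_s<1$ by \eqref{scq}, and $G(0,0)\ge0$. So $G$ attains its maximum on
$[0,1]\times[0,\infty)^2$ at a point $(t,y)$ with $y_\sigma,y_\tau\le K$,
where $K$ depends on neither $N$ nor $\varepsilon$. In Steps 1--3 all
averages are taken at this point, and we show that $t=0$ for large $N$.

\emph{Step 1: first order conditions.} Since $\partial_{y_\sigma}S$ is
bounded, the square root in $G$ forces $u:=\sqrt{y_\sigma}>0$. By
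\eqref{der},
\[
\av{q_\sigma}=\bar q_\sigma+\varepsilon/u,\qquad \av{q_\tau}\ge\bar q_\tau .
\]
Hence $u\ge\varepsilon$. Also $\xi(\av q)\ge\xi(\bar q)$, because $\xi$ has
nonnegative coefficients. If $t>0$, then $\partial_tG\ge0$, and so
$\av{\xi(q)}\le\xi(\bar q)-\varepsilon\le\xi(\av q)-\varepsilon$. Write
$\Cov$ for the covariance under $\av{\cdot}$. Discarding the two variances
in $\av{\xi(q)}-\xi(\av q)$, we obtain
\begin{equation}\label{neg}
t>0\quad\Longrightarrow\quad
\beta_{\sigma\tau}^2\alpha_\sigma\alpha_\tau\Cov(q_\sigma,q_\tau)\le-\varepsilon .
\end{equation}

\emph{Step 2: concentration of $Y_\sigma$.} Put
$c=N_\sigma((1-\bar q_\sigma)u-\varepsilon)$ and, for
$|\lambda|\le\varepsilon$,
\[
\Delta(\lambda)=\ln\omega\bigl(e^{\lambda(Y_\sigma-c)}\bigr)
=\ln Z\bigl(t,((u+\lambda)^2,y_\tau)\bigr)-\ln Z(t,y)-\lambda c .
\]
The maximality of $G$ gives $\E\Delta(\lambda)\le N\lambda^2$. The squared
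gradient of $\ln Z(t,y')$ in the Gaussians is at most
$N(\xi(\one)+y'_\sigma+y'_\tau)$, so $\Var\Delta(\lambda)=O(N)$. The
positive part thus satisfies $\E\Delta(\lambda)^+\le N\lambda^2+O(\sqrt N)$.
For $\lambda>0$, Jensen's inequality gives
\[
\lambda\,\omega(|Y_\sigma-c|)\le\ln\bigl(e^{\Delta(\lambda)}+e^{\Delta(-\lambda)}\bigr)
\le\ln2+\Delta(\lambda)^++\Delta(-\lambda)^+ .
\]
With $\lambda=N^{-1/4}$ and $N$ large, we get
$\av{|Y_\sigma-c|}=O(N^{3/4})$.

\emph{Step 3: correlation of the overlaps.} Let $f$ be a function of $n$
replicas with $|f|\le1$. By Step 2,
$\av{fY_\sigma(\rho^1)}-\av f\av{Y_\sigma}=O(N^{3/4})$. Apply \eqref{ibp} to
both terms and divide by $uN_\sigma\ge\varepsilon N_\sigma$. As
$N\to\infty$,
\[
\sum_{l=2}^n\Cov(f,q_\sigma^{1l})-n\Cov(f,q_\sigma^{1,n+1})=o(1).
\]
Let $d_k$ be the covariance of a $\sigma$-overlap and a $\tau$-overlap that
have $k$ replicas in common. The choices $n=2$, $f=q_\tau^{12}$ and $n=3$,
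$f=q_\tau^{23}$ give $d_2=2d_1+o(1)$ and $2d_1=3d_0+o(1)$. Expanding a
square in replicas, we find
\[
0\le\frac1{N_\sigma N_\tau}\sum_{i,j}
\E\bigl(\omega(\sigma_i\tau_j)-\omega(\sigma_i)\omega(\tau_j)\bigr)^2
=d_2-2d_1+d_0=\tfrac13d_2+o(1).
\]
Since $d_2=\Cov(q_\sigma,q_\tau)$, \eqref{neg} forces $t=0$ for all large
$N$.

\emph{Step 4: conclusion.} At $t=0$, \eqref{der} reads
$\partial_{y_s}S=\alpha_s(\bar q_s-\theta(y_s))$. The function $\theta$ is
increasing and $\theta(C_s)=\bar q_s$, so $S(0,\cdot)$ is largest at $C$.
Therefore, for large $N$,
\[
2A_N-\varepsilon=G(1,0)\le G(0,y)\le2A^{RS}(\bar q)+2\varepsilon\sqrt K .
\]
Let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

%--------------------------------------------------------------------
\section{Conclusions and Outlooks}

For the bipartite ferromagnet, the identity \eqref{key} and the inequalities
\eqref{ratio} give the existence of the limit, its value and the
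self-consistent equations. The definite, degenerate and indefinite
interactions are treated together, and no self-averaging is assumed.

For the spin glass, the sum rule remains the shortest route we know in the
region \eqref{conv}. Outside that region the bound survives in the limit,
because the overlaps are asymptotically nonnegatively correlated at the
maximum of the perturbed action. It would be interesting to know whether a
sum of squares can replace synchronization also in the bounds with broken
replica symmetry.

\end{document}
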